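\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Fully Distributed Autonomous Synchronization of Discrete-Time Heterogeneous Multiagent Systems with Stabilizable Average Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies discrete-time heterogeneous linear agents that must agree on both their dynamics matrices and their states.
Hu and Liang solved this problem using global information, under a bound on the instability of the average dynamics in terms of the Laplacian eigenratio.
We show that stabilizability of the average dynamics suffices.
A single nonlinear protocol with memory, using no global information, works on every fixed directed graph with a spanning tree.
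The dynamics matrices reach their weighted average in finite time.
The states synchronize at the rate of the uncontrollable modes, and in finite time if there are none.
Among protocols that leave identical dynamics unchanged, neither the condition nor the worst-case rate can be improved.
For a nonzero input matrix, a second protocol attains the same rate from relative state measurements alone, without communication.
We also show that graph-independent linear gains suffice on undirected graphs with rational weights, but not for all real weights.
The synchronization results assume a common clock and exact measurements and arithmetic.
\end{abstract}

\section{Introduction}

\subsection*{1. Problem Background and Literature Review}
Synchronization is a basic task in the cooperative control of multiagent systems (MASs).
In discrete time, the instability of the agents competes with the connectivity of the network.
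For identical single-input agents on an undirected graph, You and Xie \cite{YouXie} determined exactly how much instability a common constant gain can overcome.

For heterogeneous agents, Yan, Chen and Middleton \cite{YCM} introduced autonomous synchronization, in which the common dynamics are formed by the agents instead of being prescribed by a leader.
Yan and Chen \cite{YC} posed two conjectures on solving this problem without knowledge of the graph or of the final dynamics.
The continuous-time case was treated in \cite{CY}.
To our knowledge, the strongest discrete-time result is that of Hu and Liang \cite{HL}, who consider
\begin{subequations}\label{eq:HL}
\begin{align}
\xi_i(t+1)&=S_i(t)\xi_i(t)+Bu_i(t),\label{eq:plant}\\
u_i(t)&=K_i(t)\sum_{j}a_{ij}\bigl(\xi_j(t)-\xi_i(t)\bigr),\label{eq:HLu}\\
S_i(t+1)&=S_i(t)+c\sum_{j}a_{ij}\bigl(S_j(t)-S_i(t)\bigr)\label{eq:HLS}
\end{align}
\end{subequations}
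with one input, on a connected undirected graph with Laplacian eigenvalues $0<\lambda_2\le\dots\le\lambda_N$.
Let $S_\infty$ be the average of the $S_i(0)$.
Their Theorem 2 gives synchronizing gains when $(S_\infty,B)$ is stabilizable and the unstable eigenvalues of $S_\infty$ satisfy
\begin{equation}\label{eq:ratio}
\Bigl(\prod_j|\lambda_j^u(S_\infty)|\Bigr)^{-1}>\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}.
\end{equation}
Two limitations remain.
First, \eqref{eq:ratio} fails on all sufficiently long paths as soon as $S_\infty$ has an eigenvalue outside the closed unit disk.
Second, the gains are computed from $\lambda_2$, $\lambda_N$ and $S_\infty$, and a fully distributed design is left open in \cite{HL}.

Several related methods are known.
Gains built from reciprocals of the Laplacian eigenvalues give finite-time consensus of identical agents when the spectrum is known; see \cite{YiChai,Dai} and their references.
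Sundaram and Hadjicostis \cite{SH} and Yuan et al.\ \cite{Yuan} showed that a node can compute the limit of a linear consensus iteration from finitely many of its own values.
This was extended in \cite{HuZhang} to the prediction of high-order consensus, assuming that the underlying linear protocol already converges.
For heterogeneous agents, discrete-time blended dynamics give approximate synchronization under a contraction hypothesis \cite{Heo}, and \cite{SLA} aligns parameters without communicating them, using strong coupling and persistent excitation.
These results do not cover system \eqref{eq:plant} with an unknown graph and arbitrarily unstable average dynamics.

\subsection*{2. Contributions of This Paper}
We remove both limitations.
Throughout, the graph is fixed and has a directed spanning tree, and the agents share a clock.
The closed loop is assumed free of noise and rounding errors.

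First, we give a sufficient condition under which each agent can compute its own component of the solution of an unknown Laplacian system (Theorem \ref{thm1}).
The method uses the linear-recurrence idea of \cite{SH,Yuan}, which also underlies Wiedemann's solver \cite{Wiedemann}.
The version proved here needs no rank test and no genericity of the data.

Second, we construct one protocol, common to all agents and all networks, that achieves autonomous synchronization whenever $(S_\infty,B)$ is stabilizable (Theorem \ref{thm2}).
On a directed graph, $S_\infty$ is the average weighted by the left null vector of the Laplacian.
Any number of inputs is allowed.
The protocol is nonlinear and has memory, but it needs no channel beyond the two used in \eqref{eq:HL}.
For $N$ agents of order $p$ on an unweighted undirected graph, it finishes its corrections within $18p(N-1)$ steps, which is the optimal order in $N$.
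Its solvability condition and worst-case rate are optimal among protocols that leave identical dynamics unchanged (Theorem \ref{thm3}).

Third, when $B\ne0$, the exchange of matrices in \eqref{eq:HLS} can be dropped altogether.
The agents obtain $S_\infty$ exactly, and synchronize asymptotically, from relative state measurements alone (Theorem \ref{thm4}).
Both protocols use the plant to carry signals, a classical device in decentralized control \cite{KHY}.

Finally, we examine the linear structure \eqref{eq:HL} with scheduled gains (Theorem \ref{thm5}).
One schedule works for all connected undirected graphs with rational weights and all stabilizable averages.
For exponentially unstable dynamics, no graph-independent linear feedback works for all real weights.

\subsection*{3. Paper Organization}
Section II formulates the problems.
Section III treats the local inversion of the Laplacian, and Section IV applies it to synchronization.
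Section V removes communication, and Section VI studies linear protocols.
Section VII gives an example, and Section VIII concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The spectral radius, range and pseudoinverse of $A$ are $\rho(A)$, $\im A$ and $A^+$.
\item A vector $q=(q_0,\dots,q_{n-1})$ is identified with the polynomial $q(s)=\sum_jq_js^j$, and $\|q\|_1=\sum_j|q_j|$.
\item $\mathcal X$ stands for $\mathbb R^p$ or $\mathbb R^{p\times p}$. An $N\times N$ matrix $L$ acts on $x\in\mathcal X^N$ by $(Lx)_i=\sum_jL_{ij}x_j$.
\end{itemize}

\subsection{Problem 1: Fully Distributed Synchronization}
There are $N\ge2$ agents, with constant weights $a_{ij}\ge0$ and Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

\begin{assumption}\label{asm1}
The graph has a directed spanning tree.
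\end{assumption}

Under this assumption, zero is an algebraically simple eigenvalue of $L$ \cite{RenBeard}.
Let $w^TL=0$ and $w^T\mathbf 1=1$, and write
\[
\bar x=\sum_jw_jx_j,\qquad S_\infty=\sum_jw_jS_j(0).
\]
For an undirected graph, $w_j=1/N$, as in \cite{HL}.
The restriction of $L$ to $\im L=\{x:\bar x=0\}$ is invertible.
Let $\nu\le N-1$ be the degree of its minimal polynomial, let $\lambda_*$ be the smallest modulus of its eigenvalues, and put
\begin{equation}\label{eq:nstar}
n_*=\max\bigl\{\nu,\ \lceil\log_2(1+1/\lambda_*)\rceil\bigr\}.
\end{equation}
These quantities appear only in the analysis.
For a connected unweighted undirected graph, Fiedler's bound \cite{Fiedler} gives $\lambda_*\ge2(1-\cos(\pi/N))\ge4/N^2$.
Since $1+N^2/4\le2^{N-1}$, in this case $n_*\le N-1$.

The agents obey \eqref{eq:plant} with $\xi_i\in\mathbb R^p$ and $B\in\mathbb R^{p\times m}$.
At time $t$, agent $i$ transmits a matrix $Z_i(t)\in\mathbb R^{p\times p}$ and obtains only the two sums
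\[
y_i(t)=(L\xi(t))_i,\qquad D_i(t)=(LZ(t))_i .
\]
A \emph{protocol} determines $Z_i(t)$ from $t$, $B$, $S_i(0)$ and the earlier values of $y_i,D_i$.
It then determines $u_i(t)$ and $S_i(t+1)$ from these data and $y_i(t),D_i(t)$.
System \eqref{eq:HL} is an example with $Z_i=S_i$.
We write $\Delta_{ij}=\xi_i-\xi_j$.

\begin{definition}
A protocol achieves \emph{autonomous synchronization} if $S_i(t)\to S_\infty$ and $\Delta_{ij}(t)\to0$ for all $i,j$ and all initial states.
It is \emph{fully distributed} if its rules are the same for every agent of every network.
It is \emph{consistent} if $S_1(0)=\dots=S_N(0)=S$ implies $S_i(t)=S$ for all $i$ and $t$.
\end{definition}

System \eqref{eq:HL} is consistent.
Consistency excludes, for example, the trivial rule that always sets $S_i(1)=0$ and thereby erases the states.
We seek a consistent, fully distributed protocol that achieves autonomous synchronization.

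\subsection{Problem 2: Local Inversion of an Unknown Laplacian}
An update $x\mapsto x-Lz$ preserves $\bar x$ for every $z$.
It gives exact agreement when $z=z^*$, where $z^*$ is the unique solution of
\begin{equation}\label{eq:zstar}
(Lz^*)_i=x_i-\bar x\quad(1\le i\le N),\qquad \overline{z^*}=0 .
\end{equation}
By retransmitting what they receive, the agents obtain $(Lx)_i,(L^2x)_i,\dots$.
The problem is to compute $z_i^*$ from these values without knowing $L$.
A wrong answer does not change the average, so the computation can be repeated with longer and longer records.

\section{Sufficient Condition for Local Inversion}
For $n\ge1$, let $R_n=4^{n^2}$.
Given $h_0,\dots,h_{2n}\in\mathcal X$, consider the convex problem
\begin{equation}\label{eq:fit}
\min_{q\in\mathbb R^n,\ \|q\|_1\le R_n}J(q),\qquad
J(q)=\max_{0\le l<n}\Bigl\|h_l-\sum_{j=0}^{n-1}q_jh_{l+j+2}\Bigr\| .
\end{equation}
Its minimizers form a nonempty compact convex set.
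Take the one of least Euclidean norm and define
\[
\Psi_n(h_0,\dots,h_{2n})=\sum_{j=0}^{n-1}q_jh_j .
\]
Thus $\Psi_n$ returns a linear combination of its arguments, and
\begin{equation}\label{eq:Psibound}
\|\Psi_n(h_0,\dots,h_{2n})\|\le R_n\max_l\|h_l\| .
\end{equation}

\begin{theorem}\label{thm1}
Let Assumption \ref{asm1} hold, and let $n\ge n_*$, $x\in\mathcal X^N$ and $\delta\ge0$.
If $\|h_l-(L^{l+1}x)_i\|\le\delta$ for $0\le l\le2n$, then
\[
\|\Psi_n(h_0,\dots,h_{2n})-z_i^*\|\le R_n(2R_n+3)\,\delta .
\]
In particular, exact data give $\Psi_n(h_0,\dots,h_{2n})=z_i^*$.
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem1}
Under Assumption \ref{asm1}, there is a real polynomial $g$ with $\deg g<\nu$ and $\|g\|_1\le(1+1/\lambda_*)^{2\nu}$ such that $L^2g(L)x=x$ whenever $\bar x=0$.
\end{lemma}
\begin{proof}
Normalize the minimal polynomial of $L$ on $\im L$ as
\[
\phi(s)=\prod_{j=1}^{\nu}(1-s/\theta_j)=1+\phi_1s+\cdots,\qquad|\theta_j|\ge\lambda_* .
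\]
The real polynomial $(1-\phi_1s)\phi(s)$ has degree at most $\nu+1$ and no linear term.
Hence it equals $1-s^2g(s)$ with $\deg g<\nu$.
Since $\phi(L)x=0$ when $\bar x=0$, the identity follows.
The norm $\|\cdot\|_1$ is submultiplicative, so
\[
\|g\|_1\le(1+|\phi_1|)\|\phi\|_1\le\|\phi\|_1^2\le(1+1/\lambda_*)^{2\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $R=R_n$ and $y=Lx$, so that $\bar y=0$.
Lemma \ref{lem1}, applied to $(x_i-\bar x)_i$, shows that the solution of \eqref{eq:zstar} is
\begin{equation}\label{eq:zg}
z^*=g(L)y=g(L)Lx .
\end{equation}
By \eqref{eq:nstar}, $\deg g<n$ and $\|g\|_1\le2^{2\nu n}\le R$.
Thus $g$ is feasible in \eqref{eq:fit}.

For a feasible $q$, let $f_q=y-L^2q(L)y$.
For $l<n$, the element $(L^lf_q)_i$ differs from $h_l-\sum_jq_jh_{l+j+2}$ by at most $(1+R)\delta$ in norm.
As $f_g=0$, we have $J(g)\le(1+R)\delta$.
The selected minimizer $q$ has $J(q)\le J(g)$, and therefore
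\begin{equation}\label{eq:res}
\|(L^lf_q)_i\|\le2(1+R)\delta,\qquad0\le l<n .
\end{equation}
Polynomials in $L$ commute, so
\[
g(L)f_q=g(L)y-q(L)L^2g(L)y=z^*-q(L)y .
\]
The $i$th component of the left side is $\sum_{l<n}g_l(L^lf_q)_i$.
By \eqref{eq:res}, it follows that $\|z_i^*-(q(L)y)_i\|\le2R(1+R)\delta$.
Finally, $\|\sum_jq_jh_j-(q(L)y)_i\|\le R\delta$.
Adding the two bounds proves the theorem.
\end{proof}

\begin{remark}
Different agents may select different polynomials $q$, and none of them needs to equal $g$.
Their outputs are nevertheless components of the same vector $z^*$.
The agents therefore do not have to identify the spectrum or agree on a gain.
\end{remark}

\section{Application to System Synchronization}
We now apply Theorem \ref{thm1} to the dynamics matrices and to the states.
The only hypothesis on the dynamics is the following.

\begin{assumption}\label{asm2}
The pair $(S_\infty,B)$ is stabilizable.
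\end{assumption}

For $S\in\mathbb R^{p\times p}$, let $\mathcal C(S)=[S^{p-1}B,\dots,SB,B]$.
An eigenvalue $\mu$ of $S$ is uncontrollable if $\operatorname{rank}[\mu I-S,\ B]<p$.
Let $\rho_u(S)$ be the largest modulus of such an eigenvalue, with $\rho_u(S)=0$ if there is none.
Assumption \ref{asm2} says that $\rho_u(S_\infty)<1$.
Let $\Pi(S)$ be the spectral projector of $S$ associated with all its remaining eigenvalues.
If $(S,B)$ is controllable, then $\Pi(S)=I$.

\medskip
\noindent\textbf{Protocol A.}
Time is divided into epochs $k=0,1,\dots$.
Epoch $k$ uses $n=2^k$ and consists of $2n+2$ blocks of $p$ steps.
It starts at
\[
\tau_k=p\,(2^{k+1}+2k-2),
\]
and we write $t_b=\tau_k+bp$ for $0\le b\le2n+2$.
Each $S_i(t)$ is constant on $[\tau_k,\tau_{k+1})$.
Two rules run in parallel.

\emph{Dynamics update.}
At time $t_b$, agent $i$ transmits $Z_{i,b}$ and records $H_{i,b}=D_i(t_b)$, where
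\begin{equation}\label{eq:msg}
Z_{i,0}=S_i(\tau_k),\qquad Z_{i,b}=H_{i,b-1}\ \ (1\le b\le2n),\qquad Z_{i,2n+1}=\Psi_n(H_{i,0},\dots,H_{i,2n}).
\end{equation}
At other times it transmits zero.
At the end of the epoch it sets
\begin{equation}\label{eq:Supdate}
S_i(\tau_{k+1})=S_i(\tau_k)-H_{i,2n+1}.
\end{equation}

\emph{State feedback.}
With $S$ denoting its own current matrix, agent $i$ computes
\begin{subequations}\label{eq:fb}
\begin{align}
h_{i,0}&=\Pi(S)y_i(t_0),\qquad h_{i,b+1}=y_i(t_{b+1})-S^py_i(t_b)\quad(0\le b\le2n),\\
v_{i,b}&=h_{i,b}\quad(0\le b<2n),\qquad v_{i,2n}=\Psi_n(h_{i,0},\dots,h_{i,2n}),\\
v_{i,2n+1}&=-S^{(2n+2)p}h_{i,2n+1}-\sum_{b=0}^{2n}S^{(2n+1-b)p}v_{i,b},\label{eq:last}
\end{align}
and in block $b$ it applies the inputs
\begin{equation}
\bigl(u_i(t_b)^T,\dots,u_i(t_b+p-1)^T\bigr)^T=\mathcal C(S)^+v_{i,b}.
\end{equation}
\end{subequations}
The vector $v_{i,b}$ uses measurements only up to time $t_b$.
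All these operations are defined for arbitrary data, and none involves the graph, $N$ or $S_\infty$.
Hence Protocol A is fully distributed.

\medskip
Two lemmas prepare the main result.

\begin{lemma}\label{lem2}
The matrix $\Pi=\Pi(S)$ is real and commutes with $S$.
Moreover, $\im\Pi\subseteq\im\mathcal C(S)$ and $\rho(S(I-\Pi))=\rho_u(S)$.
\end{lemma}
\begin{proof}
The uncontrollable eigenvalues form a set closed under conjugation, so $\Pi$ is real.
Commutation and the formula for the spectral radius follow from the spectral decomposition.

The subspace $\im\mathcal C(S)$ is $S$-invariant.
By the Hautus test, the map $\tilde S$ induced on the quotient by this subspace has exactly the uncontrollable eigenvalues.
If $x\in\im\Pi$, then $\chi(S)x=0$ for a polynomial $\chi$ that vanishes at none of them.
Since $\chi(\tilde S)$ is invertible, the class of $x$ in the quotient is zero.
\end{proof}

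\begin{lemma}\label{lem3}
Let Assumption \ref{asm1} hold.
Suppose that all agents apply \eqref{eq:fb} on $[t_0,t_{2n+2})$ while holding the same matrix $S$, and let $\Pi=\Pi(S)$.
Then $\bar\xi(t_{2n+2})=S^{(2n+2)p}\bar\xi(t_0)$.
If $n\ge n_*$, then also
\[
\Pi\Delta_{ij}(t_{2n+2})=0,\qquad
\|u_i(t)\|\le C^n\max_{j,l}\|\Pi\Delta_{jl}(t_0)\|\quad(t_0\le t<t_{2n+2}),
\]
where $C$ depends only on $S$, $B$ and $L$.
\end{lemma}
\begin{proof}
Write $v_b=(v_{i,b})_i$ and $h_b=(h_{i,b})_i$.
If all $v_{i,b}$ lie in $\im\Pi$, then $\mathcal C(S)\mathcal C(S)^+v_{i,b}=v_{i,b}$ by Lemma \ref{lem2}.
Consequently,
\begin{equation}\label{eq:block}
\xi_i(t_{b+1})=S^p\xi_i(t_b)+v_{i,b},
\end{equation}
and, for $b\le2n$, $h_{b+1}=Lv_b$ has its components in $\im\Pi$.
Now $h_{i,0}\in\im\Pi$, this subspace is $S$-invariant, and $\Psi_n$ returns a linear combination of its arguments.
By induction, \eqref{eq:block} holds in every block.
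Iterating it and using \eqref{eq:last} gives
\begin{equation}\label{eq:epoch}
\xi_i(t_{2n+2})=S^{(2n+2)p}\bigl(\xi_i(t_0)-(Lv_{2n})_i\bigr).
\end{equation}
The first claim follows from $w^TL=0$.

Let $n\ge n_*$ and $x_i=\Pi\xi_i(t_0)$.
Then $h_b=L^{b+1}x$ for $0\le b\le2n$.
Theorem \ref{thm1} and \eqref{eq:zg} give $v_{2n}=g(L)h_0$ and $(Lv_{2n})_i=x_i-\bar x$.
Substituting in \eqref{eq:epoch}, we obtain
\[
\Delta_{ij}(t_{2n+2})=S^{(2n+2)p}(I-\Pi)\Delta_{ij}(t_0),
\]
which is annihilated by $\Pi$.

Finally, $v_b=L^bh_0$ for $b<2n$, $v_{2n}=g(L)h_0$ and $h_{2n+1}=Lg(L)h_0$, where $g$ does not depend on $n$.
Together with \eqref{eq:last}, these formulas express the inputs as linear functions of $h_0$ whose norms grow at most exponentially in $n$.
Since $h_{i,0}=\sum_ja_{ij}\Pi\Delta_{ij}(t_0)$, the input bound follows.
\end{proof}

\begin{theorem}\label{thm2}
Under Assumptions \ref{asm1} and \ref{asm2}, Protocol A achieves autonomous synchronization.
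It is consistent and keeps $\sum_iw_iS_i(t)=S_\infty$ at all times.
There is a time $T_*<18pn_*$, depending only on $p$ and $L$, such that for all initial states and all $t\ge T_*$,
\begin{equation}\label{eq:main}
S_i(t)=S_\infty,\qquad u_i(t)=0,\qquad\Pi(S_\infty)\Delta_{ij}(t)=0 .
\end{equation}
In particular, if $(S_\infty,B)$ is controllable, then $\xi_1(t)=\dots=\xi_N(t)$ for $t\ge T_*$.
\end{theorem}
\begin{proof}
The correction in \eqref{eq:Supdate} has the form $(LZ)_i$, so it preserves the weighted average.
If the $S_i(\tau_k)$ coincide, then all $H_{i,b}$ vanish by \eqref{eq:Psibound} and \eqref{eq:msg}, and the matrices do not change.
This proves consistency.

Let $k_*=\lceil\log_2n_*\rceil$.
In epoch $k_*$ we have $H_{i,b}=(L^{b+1}x)_i$ for $0\le b\le2n$, where $x_i=S_i(\tau_{k_*})$ and $\bar x=S_\infty$.
Theorem \ref{thm1} gives $H_{i,2n+1}=S_i(\tau_{k_*})-S_\infty$.
Hence $S_i(t)=S_\infty$ for all $t\ge\tau_{k_*+1}$.

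Put $\Pi=\Pi(S_\infty)$ and $T_*=\tau_{k_*+2}$.
Lemma \ref{lem3} applies to every epoch $k\ge k_*+1$.
It gives $\Pi\Delta_{ij}(\tau_k)=0$ for $k\ge k_*+2$, and its input bound then gives $u_i(t)=0$ for $t\ge T_*$.
Therefore \eqref{eq:main} holds, and
\begin{equation}\label{eq:tail}
\Delta_{ij}(t)=\bigl(S_\infty(I-\Pi)\bigr)^{t-T_*}\Delta_{ij}(T_*),\qquad t\ge T_* .
\end{equation}
This tends to zero by Lemma \ref{lem2} and Assumption \ref{asm2}.

It remains to bound $T_*$.
From $2^{k_*}\le2n_*-1$ and $k_*\le n_*-1$, we get
\[
T_*=p\,(8\cdot2^{k_*}+2k_*+2)\le p\,(18n_*-8).\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm2} covers every system treated in \cite[Theorem 2]{HL}, without condition \eqref{eq:ratio}.
It supplies the fully distributed design asked for there.
It thus settles, under stabilizability, the existence question behind the discrete-time conjecture of \cite{YC}, as that conjecture is described in \cite{HL}.
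We make no claim about the particular adaptive law proposed in \cite{YC}.
\end{remark}

\begin{remark}
The protocol can also be run with exactly the signals of \eqref{eq:HL}, that is, with $Z_i(t)=S_i(t)$.
Agent $i$ then keeps the matrix updated by \eqref{eq:Supdate} in memory and uses it in \eqref{eq:fb}.
For $b\ge1$, it adds $Z_{i,b}$ to its actual dynamics matrix for the single step $t_b$, and recovers $H_{i,b}$ as $D_i(t_b)-H_{i,0}$.
The stored matrices evolve as before, and the additions vanish once they agree.
Hence \eqref{eq:main} and \eqref{eq:tail} remain valid.
\end{remark}

\begin{remark}
If all $S_i(0)$ equal $S$, Lemma \ref{lem3} and \eqref{eq:main} give $\bar\xi(t)=S^t\bar\xi(0)$ for $t\ge T_*$.
Thus identical agents synchronize to the usual average trajectory, which may be unbounded.
\end{remark}

The next result gives the convergence rate and the corresponding lower bounds.

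\begin{theorem}\label{thm3}
Let Assumption \ref{asm1} hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{asm2} and Protocol A, for every $r>\rho_u(S_\infty)$ there is $M_r$, independent of $\xi(0)$, such that $\|\Delta_{ij}(t)\|\le M_r\|\xi(0)\|r^t$ for all $t\ge0$.
\item[(b)] Let all $S_i(0)$ equal $S$, with $\rho_u(S)>0$. For every consistent protocol, even one using global information, there are an initial state and $\gamma>0$ such that $\|\Delta_{12}(t)\|\ge\gamma\rho_u(S)^t$ for all $t$.
\item[(c)] On the unweighted path, no protocol gives $S_1(t)=\dots=S_N(t)=S_\infty$ for all initial matrices at a time $t<N-1$.
\end{enumerate}
Consequently, a consistent protocol that achieves autonomous synchronization for all initial matrices with average $S$ exists if and only if $(S,B)$ is stabilizable.
\end{theorem}
\begin{proof}
(a) The matrices $S_i(t)$ do not depend on $\xi(0)$.
By \eqref{eq:Psibound} and \eqref{eq:fb}, for each $t$ there is $C_t$, independent of $\xi(0)$, with $\|u_i(t)\|\le C_t\max_{s\le t}\|\xi(s)\|$.
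Induction over the finitely many times $t\le T_*$ gives $\|\xi(t)\|\le C\|\xi(0)\|$ there.
For later times, use \eqref{eq:tail} and Lemma \ref{lem2}.

(b) Choose a unit vector $\omega\in\mathbb C^p$ with $\omega^HS=\mu\omega^H$, $\omega^HB=0$ and $|\mu|=\rho_u(S)$.
Consistency gives $\omega^H\Delta_{12}(t)=\mu^t\omega^H\Delta_{12}(0)$ for all inputs.
Choose a real initial state with $\gamma=|\omega^H\Delta_{12}(0)|>0$.

(c) By induction on $t$, the values $\xi_i(t)$, $S_i(t)$ and the signals received by agent $i$ before time $t$ depend only on initial data within distance $t$ of $i$.
Number the agents along the path.
For $t<N-1$, the matrix $S_1(t)$ is independent of $S_N(0)$, whereas $S_\infty$ is not.

The final assertion follows from (b) and Theorem \ref{thm2}.
\end{proof}

\begin{remark}
Each uncontrollable eigenvalue of $S_\infty$ is an eigenvalue of $S_\infty-\lambda BK$ for every $\lambda$ and $K$.
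Hence $\rho_u(S_\infty)$ never exceeds the rate $r^*$ of \cite[Theorem 3]{HL}.
In the example of that paper, $r^*=0.7821$, while Protocol A synchronizes in finite time.
However, $M_r$ can be very large, and we do not claim a smaller transient.
\end{remark}

\section{Synchronization Without Communication}
In this section $Z_i\equiv0$, so that $y_i$ is the only signal available to agent $i$.
Before the dynamics agree, the effect of an input on $y_i$ is masked by the unknown free motions of the neighbors.
We remove these motions by prediction, using a standard property of linear recurrences (compare \cite{Massey}).

\begin{lemma}\label{lem4}
Let $\eta_0,\eta_1,\ldots\in\mathbb R^p$ satisfy $\eta_{l+d}=\sum_{j<d}\alpha_j\eta_{l+j}$ for all $l\ge0$, with real scalars $\alpha_j$.
If $q\in\mathbb R^d$ minimizes
\begin{equation}\label{eq:ls}
\sum_{l=0}^{d-1}\Bigl\|\eta_{l+d}-\sum_{j=0}^{d-1}q_j\eta_{l+j}\Bigr\|^2,
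\end{equation}
then $\eta_{2d}=\sum_{j<d}q_j\eta_{d+j}$.
\end{lemma}
\begin{proof}
The minimum is zero, since it is attained at $q=\alpha$.
The sequence $f_l=\eta_{l+d}-\sum_jq_j\eta_{l+j}$ obeys the same recurrence as $\eta_l$.
As $f_0=\dots=f_{d-1}=0$, we get $f_d=0$.
\end{proof}

\noindent\textbf{Protocol B.}
Assume $B\ne0$, and let $e$ be the first standard basis vector with $\beta=Be\ne0$.
Epoch $k$ uses $n=2^k$ and $d=np$.
It has a learning stage of $(2n+2)p^2$ slots, each lasting $2d$ steps, followed by a control stage of $(2n+2)p$ steps.
Its length, starting time and probing amplitude are
\[
\ell_k=(2n+2)(2np^3+p),\qquad\sigma_k=\sum_{j<k}\ell_j,\qquad\varepsilon_k=\ell_k^{-\ell_k}.
\]
Each $S_i(t)$ is constant during an epoch.

In a slot starting at time $s$, agent $i$ signals a scalar $x_i$ as follows.
It applies zero input at times $s,\dots,s+2d-2$, and then applies $u_i(s+2d-1)=\varepsilon_kx_ie$.
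It takes the least-norm minimizer $q$ of \eqref{eq:ls} for the data $\eta_l=y_i(s+l)$, $0\le l<2d$, and records
\begin{equation}\label{eq:read}
\frac{\beta^T}{\varepsilon_k\|\beta\|^2}\Bigl(y_i(s+2d)-\sum_{j<d}q_j\,y_i(s+d+j)\Bigr)
\end{equation}
as its reading of $(Lx)_i$.

The learning stage carries out the $2n+2$ transmissions \eqref{eq:msg}, one matrix entry per slot, with these readings in place of $D_i$.
It always starts from $Z_{i,0}=S_i(0)$.
The control stage runs \eqref{eq:fb}, with $t_0$ the start of that stage.
At the end of the epoch, the agent sets $S_i(\sigma_{k+1})=S_i(0)-H_{i,2n+1}$.

\begin{theorem}\label{thm4}
Let $B\ne0$, let Assumptions \ref{asm1} and \ref{asm2} hold, and put $\hat n=\max\{N,n_*\}$.
Protocol B is fully distributed and consistent, and it achieves autonomous synchronization without communication.
For every initial state,
\[
S_i(t)=S_\infty\quad\text{for }t\ge32p^3\hat n^2,\qquad
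\|\Delta_{ij}(t)\|=O(r^t)\quad\text{for every }r>\rho_u(S_\infty),
\]
and $\|u_i(t)\|=O(\theta^t)$ for every $\theta>0$.
\end{theorem}
\begin{proof}
The rules use no information about the network.
We first examine a slot.
Let $\mathbf S=\operatorname{diag}(S_1(s),\dots,S_N(s))$ and $\eta_l=((L\otimes I_p)\mathbf S^l\xi(s))_i$.
Then
\[
y_i(s+l)=\eta_l\quad(0\le l<2d),\qquad y_i(s+2d)=\eta_{2d}+\varepsilon_k(Lx)_i\,\beta .
\]
By the Cayley--Hamilton theorem, $\eta_l$ satisfies a recurrence of order $Np$, and one of order $p$ if the $S_i(s)$ coincide.
Multiplying the characteristic polynomial by a power of its variable gives a recurrence of any larger order.
By Lemma \ref{lem4}, the reading \eqref{eq:read} is therefore exact if $n\ge N$, and also if the current matrices coincide.

The second case proves consistency: when all $S_i(0)$ coincide, induction over the epochs shows that all $H_{i,b}$ vanish.
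In general, let $k_0=\lceil\log_2\hat n\rceil$.
For $k\ge k_0$, all readings are exact and $n\ge n_*$, so Theorem \ref{thm1} gives $S_i(\sigma_{k+1})=S_\infty$.
Since $\ell_{k+1}/\ell_k\ge\frac32\cdot\frac53>2$, we have
\begin{equation}\label{eq:sigma}
\sigma_{k+1}\le2\ell_k .
\end{equation}
Also, $2^{k_0}\le2\hat n-1$ gives $\ell_{k_0}\le16p^3\hat n^2$.
This proves the stated agreement time.

Next we estimate the effect of the continued probing.
Let $\Pi=\Pi(S_\infty)$ and $k\ge k_0+2$.
By Lemma \ref{lem3}, applied to the preceding control stage, $\Pi\Delta_{ij}(\sigma_k)=0$.
During epoch $k$,
\begin{equation}\label{eq:PiDelta}
\Pi\Delta_{ij}(t+1)=S_\infty\Pi\Delta_{ij}(t)+\Pi B\bigl(u_i(t)-u_j(t)\bigr).
\end{equation}
Below, $C_1,C_2,C_3$ are constants independent of $k$.
With $X=(S_i(0))_i$, the signalled scalars are entries of $L^bX$ for $0\le b\le2n$ and, by \eqref{eq:zg}, of $g(L)LX$.
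Thus the inputs of the learning stage are bounded by $\varepsilon_kC_1^{\ell_k}$.
By \eqref{eq:PiDelta}, $\|\Pi\Delta_{ij}\|\le\varepsilon_kC_2^{\ell_k}$ up to and including the start of the control stage.
The input bound of Lemma \ref{lem3} and another use of \eqref{eq:PiDelta} now give
\[
\|u_i(t)\|+\|\Pi\Delta_{ij}(t)\|\le\varepsilon_kC_3^{\ell_k}=(C_3/\ell_k)^{\ell_k},\qquad\sigma_k\le t<\sigma_{k+1}.
\]
Fix $\theta\in(0,1)$.
For large $k$ we have $C_3/\ell_k\le\theta^2$, and by \eqref{eq:sigma} the right side is at most $\theta^{2\ell_k}\le\theta^t$.
Hence $u_i$ and $\Pi\Delta_{ij}$ are $O(\theta^t)$.

Finally, for $t\ge\sigma_{k_0+1}$, the component $(I-\Pi)\Delta_{ij}$ obeys a linear system with matrix $S_\infty(I-\Pi)$ and forcing $(I-\Pi)B(u_i-u_j)$.
This matrix has spectral radius $\rho_u(S_\infty)$.
Taking $\theta<r$, the variation-of-constants formula shows that this component is $O(r^t)$.
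By Assumption \ref{asm2}, we may choose $r<1$.
\end{proof}

\section{The Scope of Linear Protocols}
Protocols A and B are nonlinear in the measurements.
We now ask what the linear structure \eqref{eq:HL} can achieve with time-varying gains that do not depend on the graph.
We use the Remez inequality in the following form.

\begin{lemma}[{\cite[Theorem 5.1.1]{BE}}]\label{lem5}
Let $P$ be a real polynomial of degree at most $t$, and let $0<\kappa<1$.
If $|P|\le1$ on a subset of $[0,1]$ of Lebesgue measure at least $1-\kappa$, then, with $\mathrm T_t$ the Chebyshev polynomial,
\[
\max_{[0,1]}|P|\le\mathrm T_t\Bigl(\frac{1+\kappa}{1-\kappa}\Bigr)\le\Bigl(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Bigr)^t .
\]
\end{lemma}

\begin{theorem}\label{thm5}
\begin{enumerate}
\item[(a)] There are a sequence $c(t)$ and a map $K(t,S)$, depending only on $B$, with the following property.
System \eqref{eq:HL} with $c=c(t)$ and $K_i(t)=K(t,S_i(t))$ achieves autonomous synchronization on every connected undirected graph with rational weights, whenever Assumption \ref{asm2} holds.
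\item[(b)] Let $\rho=\rho(S)>1$. Consider the undirected four-cycle with $a_{12}=a_{34}=1-a$ and $a_{23}=a_{41}=a$.
Suppose that $S_i(t)\equiv S$ and
\[
u_i(t)=\sum_{s=0}^{t}K_i(t,s)\,y_i(s),
\]
with gains independent of $a$ and of the states.
Then synchronization fails for all $a$ in a subset of $(0,1)$ of measure at least $\bigl((\rho-1)/(\rho+1)\bigr)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use the reciprocal-eigenvalue method of \cite{YiChai,Dai} and run through all possible eigenvalues.
Let $\mu_0,\mu_1,\dots$ list the positive real algebraic numbers, each infinitely often.
Every nonzero eigenvalue of a symmetric rational Laplacian is in this list.

For any $S$ and $\Pi=\Pi(S)$, Lemma \ref{lem2} shows that $(S|_{\im\Pi},\Pi B)$ is controllable on $\im\Pi$.
By pole placement, choose $F(S)=F(S)\Pi$ with $(S-\Pi BF(S))^p\,\Pi=0$.
For $kp\le t<(k+1)p$, set $c(t)=1/\mu_k$ and $K(t,S)=F(S)/\mu_k$.

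Use an orthonormal eigenbasis of $L$.
The update \eqref{eq:HLS} preserves the average and multiplies the component belonging to $\lambda_j$ by $1-c(t)\lambda_j$.
Hence $S_i(t)=S_\infty$ once each of $\lambda_2,\dots,\lambda_N$ has occurred in the list.
From then on, with $\Pi=\Pi(S_\infty)$ and $F=F(S_\infty)$, the state component $\zeta_j$ belonging to $\lambda_j$ satisfies
\[
\Pi\zeta_j(t+1)=\Bigl(S_\infty-\frac{\lambda_j}{\mu_k}\Pi BF\Bigr)\Pi\zeta_j(t).
\]
For $j\ge2$, $\Pi\zeta_j$ vanishes after the next block with $\mu_k=\lambda_j$ and stays zero.
Eventually all $\Pi\Delta_{ij}$ vanish, and then so do the inputs, because $F=F\Pi$.
The remaining disagreement decays as in \eqref{eq:tail}.

(b) By linearity, we may use complex initial states.
Let $S\omega=\mu\omega$ with $\|\omega\|=1$ and $|\mu|=\rho$.
Take $\xi_1(0)=\xi_2(0)=\omega$ and $\xi_3(0)=\xi_4(0)=0$.
Since $L$ is affine in $a$, induction shows that $\xi(t)$ is a polynomial in $a$ of degree at most $t$.
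So is the real function
\[
P_t(a)=\operatorname{Re}\bigl[(\rho/\mu)^t\omega^H\Delta_{13}(t)\bigr].
\]
At $a=0$, all measurements and inputs vanish, and thus $P_t(0)=\rho^t$.

Let $\kappa_0=((\rho-1)/(\rho+1))^2$, and let
\[
E_T=\{a\in[0,1]:|P_t(a)|\le1\text{ for all }t\ge T\}.
\]
These sets are closed and increase with $T$.
Suppose that some $E_T$ has measure greater than $1-\kappa_0$.
Then Lemma \ref{lem5} applies to all $P_t$ with $t\ge T$, for some $\kappa<\kappa_0$.
It gives $\rho\le(1+\sqrt\kappa)/(1-\sqrt\kappa)<\rho$, a contradiction.
Therefore $\bigcup_TE_T$ has measure at most $1-\kappa_0$.
Outside this union, $\Delta_{13}(t)$ does not tend to zero.
\end{proof}

\begin{remark}
In (b), $N=4$ and every weighted degree equals one, so knowledge of the network size, the degrees and the agent labels does not help.
Adapting the gains in \eqref{eq:HL} to the disagreement of the dynamics matrices does not help either, since that disagreement is identically zero here.
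Part (a) gives no bound in terms of $N$ on the agreement time, unlike Theorem \ref{thm2}, where only $N$, $p$ and $\log(1+1/\lambda_*)$ are needed to bound it.
\end{remark}

\section{Numerical Example}
The following values are obtained by exact calculation and from Theorem \ref{thm2}.

\begin{example}
Take the unweighted path on three nodes, $p=1$, $B=1$, and initial dynamics $(5,1,3)$.
Then $S_\infty=3$, $\lambda_2=1$ and $\lambda_3=3$.
Condition \eqref{eq:ratio} would require $1/3>1/2$, so \cite[Theorem 2]{HL} does not apply.
Here $n_*=2$ and $g(s)=(13-4s)/9$.

Epoch $0$ of Protocol A has $n=1$.
Listed over the three agents, its data are
\[
H_0=(4,-6,2),\qquad H_1=(10,-18,8),\qquad H_2=(28,-54,26).
\]
The agents select $q_0=1/7$, $1/9$ and $1/13$, and transmit $(4/7,-2/3,2/13)$.
This gives
\[
\bigl(S_1(4),S_2(4),S_3(4)\bigr)=\tfrac1{273}(1027,\,835,\,595).
\]
The record was too short for agreement, but the average is still $3$.
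Epoch $1$ has $n=n_*$ and gives $S_i(10)=3$ for all $i$.
Epoch $2$ then gives $\xi_1(t)=\xi_2(t)=\xi_3(t)$ and $u_i(t)=0$ for all $t\ge20$, from every initial state.
\end{example}

\section{Conclusion and Future Work}
On a fixed graph with a directed spanning tree, stabilizability of the average dynamics is the exact condition under which a consistent protocol can synchronize all initial dynamics with that average.
Neither an eigenratio condition nor global information is needed.
When $B\ne0$, communication is not needed either.

These are solvability results for an exact model with a common clock.
The protocols use growing records and can have large transients, and Protocol B relies on very small probing signals.
Theorem \ref{thm1} bounds the sensitivity of one inversion, but we have not proved robustness of the closed loop to noise.
Controlling the transient, removing the common clock, and treating switching graphs remain open.

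\end{document}
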